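# Balanced prompts give minimax rates for weak to strong generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the latent concept model of Somerstep et al. (2024), a strong model is prompted with $m$ weakly labeled examples and queried $N$ times. Their risk bound is $d/N$ plus a term that decays exponentially in $m$. We improve both terms in the same model. The idea is to design prompts under which the strong model is undecided between the target concept and a rival. This lowers the first term to $d/(m^2N)$, below the rate of regression on gold labels. The second term becomes exponentially small in the total number $n$ of weak labels, so a fixed context length leaves no irreducible error. Lower bounds against adaptive procedures show that the new rate is optimal once it is below $1/d$, and that the new exponent is optimal, including its constant, when $n/d\to\infty$.

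## 1 Introduction

A model that is more capable than its supervisors must be aligned with labels that are worse than its own outputs. Burns et al. (2023) call this problem *weak to strong generalization*. Somerstep et al. (2024) model the strong model as a mixture of $K$ regressions in $\mathbb R^d$ with weights $\alpha_k$, of which component $k^*$ is the target. Their procedure, in-context learning (ICL) refinement, places $m$ weak examples in the prompt, draws $N$ new labels, and fits least squares. Their main theorem states that

$$\mathbb E\mathcal R(\hat\beta_{\rm re})\lesssim \frac{\sigma^2d}{N}+\sum_{k\ne k^*}\frac{\alpha_k}{\alpha_{k^*}}e^{-m\rho_0}.\tag{1}$$

Here $\rho_0=b^2/(36\sigma^2)$ for a biased teacher whose overlap with the target is $b$, and $\rho_0=1/(16\sigma_w^2)$ for a noisy teacher with noise variance $\sigma_w^2$.

The first term in (1) is what $N$ gold labels would give, so it may look unimprovable. However, a query also reveals how the strong model weighs its concepts, and those weights are very sensitive to the target. We make three contributions.

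1. We give a polynomial-time procedure that replaces $\sigma^2d/N$ by $\sigma^4(1+\sigma^2)d/(m^2N)$. It uses the same context length and number of queries, chooses its prompts adaptively, and writes only bounded demonstrations (Theorem 4.1).
2. We replace the second term by $Ke^{-(1-\epsilon)n\rho^*}$, where $n$ may be far larger than $m$. We also give a dimension-free version (Theorem 4.2).
3. We prove matching lower bounds (Proposition 3.2). At high noise, $\rho^*$ is asymptotically three times the biased exponent in (1). At low noise, no procedure attains the exponents in (1), so that statement needs correction.

### 1.1 Closely related work

The closest later work is Somerstep et al. (2025). They show that refinement has irreducible error in a more general latent concept model. They also give a consistent but idealized procedure, whose guarantee assumes that mixture maximum likelihood converges at a rate no faster than the parametric one. In the original model, we obtain an efficient procedure that gains a factor of order $m^2$ over that rate.

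Locating a hidden quantity by searching for a tie is an old idea. Morris et al. (2023) and Carlini et al. (2024) recover logits by bisection over a logit bias, and Baraniuk et al. (2017) use adaptive thresholds in one-bit sensing. We borrow this idea. Our setting has no logit bias or observed threshold bit, so the tie must be created between two unknown latent concepts. Appendix B covers other related work.

## 2 The transfer learning model

We use the model of Somerstep et al. (2024), writing $m$ and $N$ for their $n_{\rm ICL}$ and $n_{\rm re}$. The letters $c,C$ denote positive universal constants.

### 2.1 Set up

**Source distribution.** Covariates are uniform on $[-1,1]^d$. There are $K\ge2$ concepts $\beta_k$ with prior weights $\alpha_k>0$. Under concept $k$, the label is $\beta_k^\top X$ plus $\mathcal N(0,\sigma^2)$ noise.

**Target distribution.** The excess risk is
$$\mathcal R(\hat\beta)=\mathbb E_X(\hat\beta^\top X-\beta_{k^*}^\top X)^2=\tfrac13\|\hat\beta-\beta_{k^*}\|^2.$$
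The learner sees $n$ independent weak examples $(x_i,y_i')$, collected as $(\mathbf X,\mathbf y')$, with $y_i'\mid x_i\sim\mathcal N(w^\top x_i,\sigma_w^2)$. A *biased* teacher has $\sigma_w=\sigma$. A *noisy* teacher has $w=\beta_{k^*}$ and $\sigma_w\ge\sigma$.

**Assumption 2.1.** The $\beta_k$ are orthonormal, $w^\top\beta_{k^*}=b\in(0,1]$, and $w^\top\beta_k=0$ for $k\ne k^*$.

**Assumption 2.2 (iid ICL).** A prompt $S$ is a list of at most $m$ demonstrations $(x,y)$. It induces the posterior
$$\pi_k(S)\propto\alpha_k\exp\Big(-\frac1{2\sigma^2}\sum_{(x,y)\in S}(y-\beta_k^\top x)^2\Big).$$
A query with prompt $S$ draws a fresh covariate $X$ and an independent concept from $\pi(S)$. It returns $X$ and a label $\hat Y$ from that concept.

A prompt is *bounded* if its demonstrations lie in $[-1,1]^d\times[-2,2]$. The learner knows $\sigma$, but not $K$, the weights, the concepts or the teacher.

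Let $\tau$ be any upper bound on $\|w\|$, and set
$$\alpha=\min(\alpha_{k^*},1-\alpha_{k^*}),\qquad s^2=\tau^2+3\sigma_w^2,\qquad r=\frac{\sigma^4(1+\sigma^2)\,d}{m^2N}.$$
The optimal exponent will be
$$\rho^*=\rho\Big(\frac{b^2}{4\sigma_w^2}\Big),\qquad\text{where}\quad\rho(a)=-\log\max_{\|e\|=1}\mathbb E\exp\big(-a(e^\top X)^2\big).$$
By Lemma A.1, $\rho^*\sim b^2/(12\sigma_w^2)$ as $b/\sigma_w\to0$, and $\rho^*=\log\frac{b}{\sqrt{2\pi}\,\sigma_w}+o(1)$ as $b/\sigma_w\to\infty$.

## 3 Difficulty and feasibility of improving on refinement

### 3.1 Limitations of refinement and of arbitrary procedures

A sharper analysis of ICL refinement cannot remove either term of (1).

**Proposition 3.1.** Let $\hat\beta_{\rm re}$ be least squares on $N\ge d$ queries with one prompt $S_0$ computed from the weak data.

(i) On every instance,
$$\mathbb E\mathcal R(\hat\beta_{\rm re})\ge\frac{\sigma^2d}N+\frac1{48}\,\mathbb P\big(\pi_{k^*}(S_0)<3/4\big).$$

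(ii) Fix $\tau$ and $\sigma_w$, and let $S_0$ consist of the $n$ weak examples. There are instances on which this probability is at least $e^{-nI_b-o(n)}$, where $I_b\sim b^2/(4s^2+2)$ as $b\to0$.

Now let $\mathfrak M$ be the minimax expected risk. The infimum is over all procedures that see the weak data and make $N$ adaptive queries with bounded prompts. The supremum is over instances with $K=2$, equal weights, the given $d,\sigma,\sigma_w,b$, and $\|w\|\le\tau$. Write $\Phi$ for the normal distribution function.

**Proposition 3.2.**

(i) Suppose that $d\ge4$, $m\ge1+\sigma^2$, and either $\tau\ge2b$ or $nb^2/\sigma_w^2\le d/r$. Then $\mathfrak M\ge c\min(r,1/d)$.

(ii) For every $d\ge2$,
$$\mathfrak M\ge \frac{e^{-n\rho^*}}{16(1+\sqrt{2n\rho^*})}.$$

(iii) For every $n$,
$$\liminf_{d\to\infty}\mathfrak M\ge\frac16\,\Phi\Big(-b\sqrt{\frac{n}{2(s^2-b^2)}}\Big).$$

Parts (ii) and (iii) hold even with unlimited queries and arbitrary prompts.

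Part (iii) shows that an exponent valid in all dimensions is at most $b^2/(4(s^2-b^2))$.

Part (ii) applies to ICL refinement with $n=m$ and $N\to\infty$, for either type of teacher. As $\sigma_w\to0$, $\rho^*$ grows like $\log(1/\sigma_w)$ while $\rho_0$ grows like $\sigma_w^{-2}$. Hence, for small noise, (1) cannot hold with a constant independent of $m$ and $N$.

### 3.2 Geometric intuition for a faster rate

Take two concepts and put $\delta=\beta_1-\beta_2$ and $\gamma=(\beta_1+\beta_2)/2$. Assumption 2.2 gives
$$\log\frac{\pi_1(S)}{\pi_2(S)}=\log\frac{\alpha_1}{\alpha_2}+\frac1{\sigma^2}\sum_{(x,y)\in S}f(x,y),\qquad f(x,y)=(x^\top\delta)(y-x^\top\gamma).\tag{2}$$
Repeating a demonstration $m$ times multiplies its contribution by $m$. If we tune a label until the two concepts nearly tie, then $q$ queries estimate the log odds to within about $q^{-1/2}$. This locates the exact tie to within about $1/(m\sqrt q)$. The locations of $4d$ ties determine $\gamma$ and the direction of $\delta$. Since $\|\delta\|=\sqrt2$, they determine $\beta_1$.

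Three obstacles remain. We must find a rival without learning the whole mixture. We must suppress the other $K-2$ concepts. Finally, reading $\pi_1$ and $\pi_2$ from the responses requires the very vectors we are estimating. We resolve this circularity with an iteration that contracts because of the same factor $m$.

## 4 Weak to strong generalization with balanced prompts

### 4.1 Balanced refinement

Write $[x,y]^j$ for $j$ copies of a demonstration and use juxtaposition for concatenation. Let $\bar v=v/\|v\|$, with $\bar0$ any unit vector. From $q$ fresh queries with prompt $S$, form
$$\hat\mu_q(S)=\frac3q\sum_{i=1}^q\hat Y_iX_i,\qquad\text{which has mean}\quad\mu(S)=\sum_k\pi_k(S)\beta_k.$$
For a large universal constant $C_0$, set
$$M=\lfloor m/3000\rfloor,\qquad\lambda=1000M/\sigma^2,\qquad L=\log(Nm/\sigma^2),$$
$$q=\lceil C_0(1+\sigma^2)L\rceil,\qquad\Gamma=4\sqrt{2\log(20d)}.$$
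Let $\Psi(S)=\hat\mu_{dq}(S)$ and $\Psi_j(v)=\Psi([\bar v,2]^{jM})$. Define $h_1,\dots,h_d\in[-1,1]^d$ by $(h_l)_j=\cos(2\pi lj/d-\pi/4)$. These Hartley vectors are orthogonal and have squared norm $d/2$.

**Algorithm 1 (Balanced refinement).** The input is a *seed* prompt $S_0$ computed from the weak data.

1. **Locate the target.** Set $p_1=\Psi_{1000}(\Psi(S_0))$.

2. **Find a rival.** Run up to $\lceil3L\rceil$ trials. In each, draw $g\sim\mathcal N(0,I_d)$ and, if $\|g\|_\infty\le\Gamma$, compute
$$v=\Psi_{30}\big(\Psi([\bar p_1,-2]^M[g/\Gamma,2]^M)\big).$$
Accept the first $v$ with $\|v\|\ge0.9$ and $p_1^\top v\le1/2$. Set $p_2=\Psi_{1000}(v)$.

3. **Balance.** Put $p_\pm=(p_1\pm p_2)/2$, $c_l=100(1+|h_l^\top p_1|+|h_l^\top p_2|)$ and $z_l=h_l/c_l$. The $4d$ *probes* are the demonstrations $(z_l,\pm1)$ and $(p_-\pm z_l,0)$. For each probe $\omega$, let
$$S(\omega,t)=[p_+,2]^{1000M}\,[p_-,t]^{1000M}\,[\omega]^{1000M}.$$
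Bisect $[-1,1]$ for $\lceil\log_2(4\lambda)\rceil$ steps. At midpoint $t$, keep the left half if $p_-^\top\hat\mu_q(S(\omega,t))>0$, and the right half otherwise. Call the final midpoint $t_\omega$.

4. **Read the ties.** Start from $\hat\beta_1=\hat\beta_2=0$. For $j=1,\dots,J=\lfloor\log_2(N/(16d))\rfloor$:
   - Let $\hat D$ be $p_-^\top(\hat\beta_1-\hat\beta_2)$ clipped to $[1/2,2]$.
   - For each probe, compute $\hat\mu=\hat\mu_{2^j}(S(\omega,t_\omega))$. Let $\hat\pi_i$ be $\hat\beta_i^\top\hat\mu$ clipped to $[0.1,1]$, and set $\hat t(\omega)=t_\omega-\log(\hat\pi_1/\hat\pi_2)/(\lambda\hat D)$.
   - Compute
   $$\hat A=\frac1d\sum_lc_l\big[\hat t(z_l,-1)-\hat t(z_l,1)\big]h_l,\qquad\hat B=\frac1d\sum_lc_l\big[\hat t(p_-+z_l,0)-\hat t(p_--z_l,0)\big]h_l.$$
   - Let $\hat e$ be the normalization of $\hat A$. Replace $\hat\beta_1,\hat\beta_2$ by the projections of $(I-\hat e\hat e^\top)\hat B\pm\hat e/\sqrt2$ onto the unit ball.

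Return $\hat\beta=\hat\beta_1$. If no trial is accepted, or a prompt in Step 3 would not be bounded, return $0$.

### 4.2 Theoretical analysis of balanced refinement

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold, and suppose that
$$m\ge C\big(1+\sigma^2\log(d/\alpha)\big),\qquad N\ge C(1+\sigma^2)\,d\log^2(Nm/\sigma^2).\tag{3}$$
Algorithm 1 makes at most $N$ queries, and all its prompts other than possibly the seed are bounded. For every seed,
$$\mathbb E\mathcal R(\hat\beta)\le C\,\frac{\sigma^4(1+\sigma^2)\,d}{m^2N}+\frac43\,\mathbb P\big(\pi_{k^*}(S_0)<3/4\big).$$

The first term and condition (3) involve neither $K$ nor the individual weights of the other concepts. Under (3) we have $r\le\sigma^2d/N$. So, by Proposition 3.1(i), on every such instance the risk is at most a constant times that of ICL refinement with the same seed.

The weak labels now only have to identify the target concept. They can be compressed into one repeated demonstration.

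**Theorem 4.2.** Let Assumptions 2.1 and 2.2 hold, let $\epsilon\in(0,1)$, and write $P_0=\mathbb P(\pi_{k^*}(S_0)<3/4)$. In (a) and (b), suppose that $m\ge9\sigma^2s\log(4/\alpha)/(\epsilon b)$ and use the bounded seed $S_0=[u,2]^m$.

(a) Let $u$ be the normalized least squares fit to the weak data. If $n\ge Cd\epsilon^{-2}\log(2/\epsilon)$, then
$$P_0\le Ke^{-(1-\epsilon)n\rho^*}.$$

(b) Let $u=\mathbf X^\top\mathbf y'/(\sqrt n\,\|\mathbf y'\|)$. For all $n$ and $d$,
$$P_0\le(K+1)\exp\Big(-(1-\epsilon)\frac{nb^2}{4s(s+5b)}\Big).$$

(c) For a noisy teacher with $n\le m$, the seed made of the weak examples satisfies $P_0\le K\sqrt{3/\alpha}\,e^{-n\rho^*}$ in every dimension.

In (a) and (b) the required context length does not grow with $n$ or $N$. The risk therefore tends to zero with $m$ fixed.

As $b/s\to0$ and $\epsilon\to0$, the exponent in (b) is asymptotic to $b^2/(4s^2)$. By Proposition 3.2(iii), this is the best dimension-free exponent. By Proposition 3.1(ii), ICL refinement falls strictly short of it.

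Combining Theorems 4.1 and 4.2(a) with Proposition 3.2 gives the minimax risk.

**Corollary 4.3.** Assume (3) and the conditions of Theorem 4.2(a), with $\alpha=1/2$. If $d\ge4$, $\tau\ge2b$ and $r\le1/d$, then
$$c\Big(r+\frac{e^{-n\rho^*}}{\sqrt{1+n\rho^*}}\Big)\le\mathfrak M\le C\Big(r+e^{-(1-\epsilon)n\rho^*}\Big).$$

Under (3), the condition $r\le1/d$ holds whenever $m\ge\sigma^2\sqrt d$ or $N\ge(1+\sigma^2)d^2$.

## 5 Summary and discussion

ICL refinement uses the context to make the strong model certain of the target, and then one query is worth one gold label. Using the context to hold the model near a tie makes a query worth order $m^2$ gold labels, and this order is optimal for bounded prompts.

The results have limits. They rely on the exact posterior of Assumption 2.2 and on knowledge of $\sigma$. The constants are large, and we have not tested the method on language models. The lower bound does not match the first term when $r>1/d$. For a biased teacher with $n\lesssim d$, we determine the exact exponent only in the limit $d\to\infty$, $b/s\to0$.

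## A Proofs

### A.1 Lower bounds

**Lemma A.1.** For $d\ge2$, $\rho$ is increasing and concave, $\rho(0)=0$, and
$$a/3-a^2/6\le\rho(a)\le a/3,\qquad\rho(a)\ge\tfrac12\log(2a/\pi).$$
The gap in the last inequality tends to zero as $a\to\infty$. In particular, $\rho(a)\ge\min(a,1)/6$ and $\rho(a)\ge c\log(1+a)$.

*Proof.* The function $\rho$ is a minimum of increasing concave functions. For unit $e$, the variable $Z=e^\top X$ has $\mathbb EZ^2=1/3$ and $\mathbb EZ^4\le1/3$. Jensen's inequality and $e^{-x}\le1-x+x^2/2$ give the first two bounds.

Ball (1986) proved that every hyperplane section of the unit cube has volume at most $\sqrt2$. So the density of $Z$ is at most $1/\sqrt2$, and $\mathbb Ee^{-aZ^2}\le\sqrt{\pi/(2a)}$. This is asymptotically exact for $Z=(X_1+X_2)/\sqrt2$, whose density is continuous and equals $1/\sqrt2$ at zero. ∎

**Proof of Proposition 3.1.** (i) Let $G$ be the Gram matrix of the queried covariates. The independent Gaussian label noise contributes $\frac{\sigma^2}3\mathbb E\operatorname{tr}G^{-1}\ge\sigma^2d/N$, by Jensen's inequality. The remaining part of $\hat\beta_{\rm re}$ has mean $\mu(S_0)$ given $S_0$. It therefore contributes at least $\frac13\mathbb E\|\mu(S_0)-\beta_{k^*}\|^2\ge\frac13\mathbb E(1-\pi_{k^*})^2$.

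(ii) Take $d=3$, equal weights, $\beta_{1,2}=(e_2\pm e_1)/\sqrt2$, $k^*=1$ and $w=b\beta_1+\sqrt{\tau^2-b^2}\,e_3$. By (2), $\pi_1\le1/2$ when $\sum_if(x_i,y_i')\le0$. Cramér's theorem gives this event the exponent $I_b=\sup_{\theta\ge0}-\log\mathbb Ee^{-\theta f}$.

Here $\mathbb Ef=b/3$, and $\operatorname{Var}f\to(2s^2+1)/9$ as $b\to0$. The function being maximized is concave and equals $\theta b/3-\theta^2\operatorname{Var}f/2+O(\theta^3)$, uniformly in $b$. Hence $I_b\sim b^2/(4s^2+2)$. ∎

**Proof of Proposition 3.2(i).** For $\vartheta\in[-\frac1{2d},\frac1{2d}]^{d-3}$, let
$$\beta_1=\big(\tfrac12,\,0,\,\sqrt{3/4-\|\vartheta\|^2},\,\vartheta\big),\qquad\beta_2=e_2,\qquad k^*=1.$$
Write $\partial$ for the derivative in one coordinate $\vartheta_j$. Then $\|\beta_1\|_1\le2$ and $\|\partial\beta_1\|_1\le2$.

If $\tau\ge2b$, take $w=2be_1$, so the weak data carry no information about $\vartheta$. Otherwise take $w=b\beta_1$, so their Fisher information about $\vartheta_j$ is at most $2nb^2/\sigma_w^2\le2d/r$.

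For a bounded prompt, $\ell=\log(\pi_1/\pi_2)$ satisfies
$$|\partial\ell|=\sigma^{-2}\Big|\sum_{(x,y)\in S}(y-x^\top\beta_1)\,x^\top\partial\beta_1\Big|\le8m/\sigma^2.$$
Given $X$, the response has density $p=\pi_1\varphi_1+\pi_2\varphi_2$, where $\varphi_i$ is the $\mathcal N(\beta_i^\top X,\sigma^2)$ density. Its derivative is $\partial p=\pi_1\pi_2(\varphi_1-\varphi_2)\partial\ell+\pi_1\partial\varphi_1$. Using $p\ge\pi_1\pi_2(\varphi_1+\varphi_2)$ and $p\ge\pi_1\varphi_1$,
$$\int\frac{(\partial p)^2}p\le\frac{(\partial\ell)^2}2\int\frac{(\varphi_1-\varphi_2)^2}{\varphi_1+\varphi_2}+\frac8{\sigma^2}\le(\partial\ell)^2\int(\sqrt{\varphi_1}-\sqrt{\varphi_2})^2+\frac8{\sigma^2}.$$
The two means differ by at most $3$, so the last integral is at most $2(1-e^{-9/(8\sigma^2)})\le C/(1+\sigma^2)$. Since $m\ge1+\sigma^2$, one query has information at most $Cm^2/(\sigma^4(1+\sigma^2))$.

The scores of successive adaptive queries are martingale differences, so the total information is at most $Cd/r$. We apply the van Trees inequality (Gill and Levit, 1995). Under the prior $h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$, information at most $I$ forces Bayes squared error at least $(I+\pi^2/h^2)^{-1}$. With independent priors and $h=1/(2d)$, summing over coordinates gives
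$$\mathfrak M\ge\frac{d-3}{3(Cd/r+4\pi^2d^2)}\ge c\min(r,1/d).\qquad∎$$

**Proof of Proposition 3.2(ii) and (iii).** Fix the two concepts and draw $k^*$ uniformly. Queries then add no information about $k^*$ to the weak data. If $\hat\beta$ is at least as close to the wrong concept, its risk is at least $1/6$. So it suffices to bound the Bayes error of testing $k^*$ from the weak data.

(ii) Let $a=b^2/(4\sigma_w^2)$, let $e$ attain the maximum defining $\rho(a)$, and take a unit vector $e'\perp e$. Put $\beta_{1,2}=(e'\pm e)/\sqrt2$ and $w=b\beta_{k^*}$. The Bayes error is $\mathbb E\Phi(-\sqrt{2U})$, where $U=a\|\mathbf Xe\|^2$.

Let $\tilde{\mathbb E}$ denote expectation under the tilted law with density $e^{n\rho^*-U}$. Then $\tilde{\mathbb E}U\le\log\tilde{\mathbb E}e^U=n\rho^*$. The bound $\Phi(-z)\ge e^{-z^2/2}/(\sqrt{2\pi}(1+z))$ for $z\ge0$ and Jensen's inequality give
$$\mathbb E\Phi(-\sqrt{2U})\ge\frac{e^{-n\rho^*}}{\sqrt{2\pi}}\,\tilde{\mathbb E}\frac1{1+\sqrt{2U}}\ge\frac{e^{-n\rho^*}}{\sqrt{2\pi}(1+\sqrt{2n\rho^*})}.$$
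Finally, $6\sqrt{2\pi}<16$.

(iii) Take $\beta_k=e_k$ and $w=b\beta_{k^*}+v$, where $v\sim\mathcal N(0,\tau_0^2I/(d-2))$ on the last $d-2$ coordinates. Choose $\tau_0^2<\tau^2-b^2$, or $\tau_0=0$ if $\tau=b$. Then $\mathbb P(\|w\|>\tau)\to0$ as $d\to\infty$, so the norm constraint does not affect the limit.

Given $\mathbf X$ and $k^*$, the vector $\mathbf y'$ is Gaussian with mean $b\mathbf X\beta_{k^*}$. Its covariance $\Sigma\succeq\sigma_w^2I$ depends only on the last $d-2$ columns and tends in probability to $(\sigma_w^2+\tau_0^2/3)I$. By convexity of $z\mapsto\Phi(-\sqrt z)$, the Bayes error satisfies
$$\mathbb E\Phi\Big(-\tfrac b2\|\Sigma^{-1/2}\mathbf X\delta\|\Big)\ge\Phi\Big(-\tfrac b2\sqrt{\tfrac23\mathbb E\operatorname{tr}\Sigma^{-1}}\Big)\to\Phi\Big(-b\sqrt{\frac n{2(3\sigma_w^2+\tau_0^2)}}\Big).$$
Let $\tau_0^2\uparrow\tau^2-b^2$. ∎

### A.2 Balanced refinement

Call $u\in[-1,1]^d$ a *$\theta$-pointer to $k$* if $u^\top\beta_k\le1$ and $u^\top(\beta_k-\beta_j)\ge\theta>0$ for all $j\ne k$.

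**Lemma A.2.** If $u$ is a $\theta$-pointer to $k$, then $1-\pi_k([u,2]^i)\le\alpha_k^{-1}e^{-i\theta/\sigma^2}$. If $\pi_k(S)\ge3/4$ and $\|v-\mu(S)\|\le0.004$, then $\bar v$ is a $\frac13$-pointer to $k$.

*Proof.* With $t_j=u^\top\beta_j$, we have $(2-t_j)^2-(2-t_k)^2=(t_k-t_j)(4-t_j-t_k)\ge2\theta$. Hence $\pi_j\le(\alpha_j/\alpha_k)e^{-i\theta/\sigma^2}$, and we sum over $j\ne k$. For the second claim, $v^\top(\beta_k-\beta_j)\ge0.49$ and $\|v\|\le1.004$. ∎

**Lemma A.3.** For any prompt $S$, integer $i\ge1$, $\|v\|\le1$ and $z\in(0,1]$, the error $\Delta=v^\top(\hat\mu_i(S)-\mu(S))$ satisfies
$$\mathbb E\Delta^2\le C(1+\sigma^2)/i,\qquad\mathbb P(|\Delta|>z)\le2e^{-ciz^2/(1+\sigma^2)}.$$

*Proof.* The variables $\hat Y$ and $v^\top X$ are sub-Gaussian, with norms at most $C\sqrt{1+\sigma^2}$ and $C$. Their product is sub-exponential with norm at most $C\sqrt{1+\sigma^2}$. This gives the variance bound, and Bernstein's inequality gives the tail. ∎

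**Proof of Theorem 4.1.** Relabel so that $k^*=1$, and put $\lambda_0=M/\sigma^2=\lambda/1000$. Taking $C$ large in (3) ensures that
$$e^{-\lambda_0}\le\alpha/(400d),\qquad\lambda_0\ge4\Gamma^2,\qquad\lambda\ge m/(6\sigma^2),\qquad N\le e^L,\qquad J\ge1.$$
Steps 1–3 use $O(dqL)\le N/2$ queries. Step 4 uses at most $4d\cdot2^{J+1}\le N/2$. The output lies in the unit ball, so its risk never exceeds $4/3$. We condition on a seed with $\pi_1(S_0)\ge3/4$ and show that the expected risk is at most $Cr$.

**Accurate calls.** Say that a call to $\Psi$ is *accurate* if $|h_l^\top(\Psi(S)-\mu(S))|\le1/400$ for all $l$. Say that a bisection call is accurate if its error in the direction $\bar p_-$ is at most $1/400$.

For large $C_0$, Lemma A.3 shows that each of these scalar conditions fails with probability at most $e^{-3L}$, given the past. There are at most $N$ of them. So all calls in Steps 1–3 are accurate except with probability $e^{-2L}$. The deterministic deductions below are made on this event.

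Since $\|v\|^2=\frac2d\sum_l(h_l^\top v)^2$, an accurate call to $\Psi$ has Euclidean error at most $0.004$.

**Step 1.** Suppose that $\bar v$ is a $\frac13$-pointer to a concept $k$ with $\alpha_k\ge e^{-121\lambda_0}$. By Lemma A.2, the prompt used by $\Psi_{1000}(v)$ has $1-\pi_k\le e^{-200\lambda_0}\le1/(400\sqrt d)$. Also $\|\mu-\beta_k\|\le\sqrt2(1-\pi_k)$. Thus $p=\Psi_{1000}(v)$ satisfies
$$\max_l|h_l^\top(p-\beta_k)|\le1/200,\qquad\|p-\beta_k\|\le0.01.\tag{4}$$
Lemma A.2 shows that $v=\Psi(S_0)$ meets this hypothesis with $k=1$. So (4) holds for $p_1$, and $\|\bar p_1-\beta_1\|\le0.02$.

**Step 2.** Fix $p_1$. In one trial, let $\pi_k$ be the posterior under $[\bar p_1,-2]^M[g/\Gamma,2]^M$. The variables $G_k=g^\top\beta_k$ are independent standard normals. Let $F$ be the event that $\|g\|_\infty\le\Gamma$ and $\max_k|G_k|<\Gamma/4$. Since $K\le d$, a union bound gives $\mathbb P(F)\ge4/5$. Call the trial *lucky* if $F$ holds and $\max_k\pi_k\ge3/4$.

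*A trial is lucky with probability at least $1/2$.* Let $T_k$ be $G_k/\Gamma$ clipped to $[-1/4,1/4]$. Define $\tilde\pi_k$ like $\pi_k$, with $T_k$ in place of $G_k/\Gamma$, so that the two agree on $F$. Almost everywhere,
$$\frac{\partial\tilde\pi_k}{\partial G_k}=\frac{\lambda_0}\Gamma(2-T_k)\,\tilde\pi_k(1-\tilde\pi_k)\,\mathbf 1\{|G_k|<\Gamma/4\}\ge0.$$
Gaussian integration by parts therefore gives
$$\frac{\lambda_0}\Gamma\,\mathbb E\Big[\Big(1-\sum_k\pi_k^2\Big)\mathbf 1_F\Big]\le\mathbb E\sum_kG_k\tilde\pi_k\le\mathbb E\max_kG_k\le\frac\Gamma4.$$
Since $\max_k\pi_k\ge\sum_k\pi_k^2$, Markov's inequality gives $\mathbb P(F,\ \max_k\pi_k<3/4)\le\Gamma^2/\lambda_0\le1/4$. This proves the claim. Drawing all the vectors $g$ in advance, some trial is lucky except with probability $2^{-3L}\le e^{-2L}$.

*A lucky trial is accepted.* On $F$ we have $\pi_k\propto\alpha_ke^{-\lambda_0\Lambda_k/2}$, where $\Lambda_k=(2+\bar p_1^\top\beta_k)^2+(2-T_k)^2$. Here $11.9\le\Lambda_1\le14.1$, and $0\le\Lambda_k\le9.2$ for $k\ne1$. Hence $\pi_1\le e^{-\lambda_0}/(1-\alpha_1)<3/4$.

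The concept $k$ with $\pi_k\ge3/4$ is therefore not the target. From $\pi_k\ge\pi_1$ we get $\alpha_k\ge\alpha e^{-8\lambda_0}$. By Lemma A.2, the prompt used by $\Psi_{30}$ puts mass at most $\alpha^{-1}e^{-2\lambda_0}\le0.01$ outside $k$. So $\|v\|\ge0.98$ and $p_1^\top v\le0.03$.

*Any accepted trial gives a usable rival.* Now let $\pi_k$ be the posterior under the prompt used by $\Psi_{30}$ in the accepted trial. Then $\max_k\pi_k\ge\|\mu\|^2\ge0.896^2>0.8$. The maximizer is not the target, because $\pi_1\le p_1^\top v+0.02$. Relabel it as concept $2$.

That prompt repeats a unit vector with label $2$, so all squared residuals lie in $[1,9]$. Thus $0.8\le\pi_2\le\alpha_2e^{120\lambda_0}$, and
$$\min(\alpha_1,\alpha_2)\ge e^{-121\lambda_0}.\tag{5}$$
By Lemma A.2, $\bar v$ is a $\frac13$-pointer to concept $2$. Hence (4) also holds for $p_2$.

**Step 3.** Let $\delta,\gamma,f$ be as in (2). By (4), $p_+$ is within $0.01$ of $\gamma$ and $p_-$ is within $0.01$ of $\delta/2$. Also $\|z_l\|_\infty$, $|z_l^\top\beta_1|$ and $|z_l^\top\beta_2|$ are at most $0.01$. So every $S(\omega,t)$ with $|t|\le1$ is bounded. Moreover,
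$$\sum_lc_l^2\le3\cdot10^4\Big(d+\frac d2\|p_1\|^2+\frac d2\|p_2\|^2\Big)\le Cd.\tag{6}$$

*The other concepts are suppressed.* Let $\Lambda_k$ now be the sum of the squared residuals of concept $k$ on $(p_+,2)$, $(p_-,t)$ and $\omega$. For $|t|\le1$ and $k\ge3$,
$$\Lambda_k\ge1.99^2+t^2-0.02,\qquad\tfrac12(\Lambda_1+\Lambda_2)\le1.51^2+(t^2+0.02+0.51^2)+1.01^2.$$
The difference exceeds $1/4$. By (5), $\pi_k\le\pi_k/\sqrt{\pi_1\pi_2}\le\alpha_ke^{121\lambda_0-\lambda/8}=\alpha_ke^{-4\lambda_0}$. Hence $\pi_1+\pi_2\ge0.99$.

*A tie exists.* Put $D=p_-^\top\delta\in[0.98,1.02]$. By (2), the log odds under $S(\omega,t)$ are
$$\ell(t)=\lambda D\,(t-t^*(\omega)),\qquad t^*(\omega)=-\frac{\lambda^{-1}\log(\alpha_1/\alpha_2)+f(p_+,2)+f(p_-,0)+f(\omega)}D.\tag{7}$$
The three values of $f$ are each at most $0.04$ in absolute value. By (5), the first term of the numerator is at most $0.121$ in absolute value. So $|t^*(\omega)|<1$.

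*Bisection finds a near tie.* If $|\ell(t)|\ge1$, then $|\pi_1-\pi_2|/2\ge0.99\tanh(1/2)/2>0.2$. The bisection statistic is within $0.02$ of $(\pi_1-\pi_2)/2$, so in this case it has the sign of $\ell(t)$.

It follows that the left endpoint always has $\ell\le1$ and the right endpoint always has $\ell\ge-1$. The final interval has length at most $1/(2\lambda)$, so $|\ell(t_\omega)|\le2$. Under $S(\omega,t_\omega)$ we therefore have $\pi_1,\pi_2\ge0.99/(1+e^2)>0.1$.

**Step 4.** Condition on a successful outcome of Steps 1–3. Put $A=\delta/D$ and $B=\gamma+(p_-^\top\gamma)A$, so that $\|A\|\ge1\ge\|B\|$. Expanding $f$ in (7) gives the exact identities
$$t^*(z_l,-1)-t^*(z_l,1)=2z_l^\top A,\qquad t^*(p_-+z_l,0)-t^*(p_--z_l,0)=2z_l^\top B.$$
Thus the formulas for $\hat A,\hat B$ return $A,B$ when $\hat t=t^*$. By orthogonality of the $h_l$ and (6),
$$\mathbb E\|\hat A-A\|^2+\mathbb E\|\hat B-B\|^2\le C\max_\omega\mathbb E(\hat t(\omega)-t^*(\omega))^2.\tag{8}$$

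Let $e=\bar A=\delta/\sqrt2$. Since $\gamma\perp\delta$, we have $\beta_{1,2}=(I-ee^\top)B\pm e/\sqrt2$. Also $\|\hat e-e\|\le2\|\hat A-A\|$ and $\|\hat e\hat e^\top-ee^\top\|\le2\|\hat e-e\|$. Projection onto the unit ball cannot increase the error, so the updated estimates satisfy
$$\|\hat\beta_i-\beta_i\|\le\|\hat B-B\|+6\|\hat A-A\|.\tag{9}$$

Let $\mathcal E_j$ be $\mathbb E\sum_{i=1}^2\|\hat\beta_i-\beta_i\|^2$ after round $j$, so $\mathcal E_0=2$. Orthonormality gives $\pi_i=\beta_i^\top\mu$ exactly, whatever mass the other concepts retain. The estimates entering round $j$ therefore give
$$|\hat\pi_i-\pi_i|\le\|\hat\beta_i-\beta_i\|+|\hat\beta_i^\top(\hat\mu-\mu)|,\qquad|\hat D-D|\le\sum_{i=1}^2\|\hat\beta_i-\beta_i\|.$$
By (7), $t^*(\omega)=t_\omega-\log(\pi_1/\pi_2)/(\lambda D)$. This expression is $C/\lambda$-Lipschitz in $(\pi_1,\pi_2,D)$ on $[0.1,1]^2\times[1/2,2]$. The queries of round $j$ are fresh, so Lemma A.3, (8) and (9) yield
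$$\mathcal E_j\le\frac{C_1}{\lambda^2}\big(\mathcal E_{j-1}+(1+\sigma^2)2^{-j}\big).$$

The universal constant $C_1$ does not depend on the constant in (3), so we may assume $C_1/\lambda^2\le1/4$. Induction gives $\mathcal E_j\le2(1+\sigma^2)2^{-j}$. Using the recursion once more at $j=J$, with $2^J\ge N/(32d)$,
$$\mathcal E_J\le5C_1\lambda^{-2}(1+\sigma^2)2^{-J}\le Cr.$$
Steps 1–3 fail with probability at most $2e^{-2L}=2\sigma^4/(mN)^2\le2r$. This completes the proof. ∎

### A.3 Seed prompts

Let $\nu$ be the smallest eigenvalue of $\mathbf X^\top\mathbf X$. The next lemma uses the smoothing method of Oliveira (2016) and Mourtada (2022).

**Lemma A.4.** If $\eta\in(0,1)$ and $n\ge Cd\eta^{-2}\log(2/\eta)$, then $\mathbb Ee^{-a\nu}\le e^{-(1-\eta)n\rho(a)}$ for every $a>0$.

*Proof.* Consider the spherical cap of Euclidean radius $\zeta\le1$ about a bottom unit eigenvector. Its normalized measure is at least $(\zeta/3)^d$, by the usual covering bound. By symmetry about its center, the mean of $\|\mathbf Xv\|^2$ over the cap is at most
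$$\nu+\zeta^2\operatorname{tr}(\mathbf X^\top\mathbf X)/(d-1)\le\nu+2n\zeta^2.$$
By Jensen's inequality, the average of $e^{-a\|\mathbf Xv\|^2}$ over the whole sphere is at least $(\zeta/3)^de^{-a\nu-2an\zeta^2}$. Taking expectations,
$$\log\mathbb Ee^{-a\nu}\le-n\rho(a)+2an\zeta^2+d\log(3/\zeta).$$

For $a\ge\eta$, choose $\zeta^2=\eta\rho(a)/(8a)$. The second term equals $\eta n\rho(a)/4$. By Lemma A.1, the third is at most
$$\frac d2\log\frac{432(1+a)}\eta\le Cd\,\eta^{-1}\log(2/\eta)\,\rho(a)\le\eta n\rho(a)/4.$$
This proves the claim for $a\ge\eta$, with $\eta/2$ in place of $\eta$.

For $a<\eta$, Jensen's inequality and Lemma A.1 give
$$\mathbb Ee^{-a\nu}\le(\mathbb Ee^{-\eta\nu})^{a/\eta}\le e^{-(1-\eta/2)^2na/3}\le e^{-(1-\eta)n\rho(a)}.\qquad∎$$

**Proof of Theorem 4.2.** Put $\eta=\epsilon/3$ and $\delta_k=\beta_{k^*}-\beta_k$ for $k\ne k^*$. By Lemma A.2 and the condition on $m$, it suffices in (a) and (b) that $u$ be an $\eta b/(3s)$-pointer to $k^*$.

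**(a)** Let $a=b^2/(4\sigma_w^2)$. Given $\mathbf X$, the least squares fit $\hat w$ is Gaussian with mean $w$ and covariance at most $(\sigma_w^2/\nu)I$. Lemma A.4 and concavity of $\rho$ give
$$\mathbb P(\hat w^\top\delta_k<\eta b)\le\mathbb Ee^{-(1-\eta)^2a\nu}\le e^{-(1-\eta)^3n\rho^*}.$$
Let $a'=\max(a,1)$. Using $\mathbb Ee^{\chi_d^2/4}=2^{d/2}\le e^{\eta n/6}\le e^{\eta n\rho(a')}$,
$$\mathbb P\big(\|\hat w-w\|>\max(b,2\sigma_w)\big)\le2^{d/2}\,\mathbb Ee^{-a'\nu}\le e^{-(1-2\eta)n\rho^*}.$$
Outside these $K$ events, $\|\hat w\|\le2(\tau+\sigma_w)\le3s$, and $u=\hat w/\|\hat w\|$ is the required pointer.

**(b)** Let $U=\sqrt{3/2}\,x^\top\delta_k$ and $V=\sqrt3\,y'/s$. Each is a sum of independent centered uniform or Gaussian variables, with total variance at most one. So their even moments are at most those of $\mathcal N(0,1)$.

We have $\kappa:=\mathbb EUV=b/(\sqrt2s)$. The uniform law has negative fourth cumulant, so $\mathbb E(UV)^2\le1+2\kappa^2$. For $p\ge3$, Cauchy–Schwarz gives $\mathbb E|UV|^p\le(2p-1)!!\le\frac{p!}25^{p-2}$. Bernstein's inequality (Boucheron et al., 2013, Corollary 2.11), with variance factor $1+2\kappa^2$ and scale $5$, now gives
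$$\mathbb P\Big(\frac1n\sum_iU_iV_i<\eta\kappa\Big)\le\exp\Big(-\frac{n(1-\eta)^2\kappa^2}{2(1+2\kappa^2+5\kappa)}\Big)\le\exp\Big(-\frac{(1-\epsilon)nb^2}{4s(s+5b)}\Big).$$
Outside these $K-1$ events, $\mathbf y'^\top\mathbf X\delta_k/n\ge\eta b/3$ for all $k\ne k^*$.

The moment comparison also gives $\mathbb Ee^{V^2/4}\le\sqrt2$, and the same bound for $\sqrt3\,x^\top\beta_{k^*}$. So each of the events $\|\mathbf y'\|^2>ns^2$ and $\|\mathbf X\beta_{k^*}\|^2>n$ has probability at most $(\sqrt2e^{-3/4})^n\le e^{-n/4}$. Since $b\le s$, this is below the preceding bound.

Outside all $K+1$ events, $u^\top\delta_k\ge\eta b/(3s)$ and $u^\top\beta_{k^*}\le1$. Cauchy–Schwarz gives $\|u\|_\infty\le1$ always.

**(c)** Let $W_k$ be the likelihood ratio that the source assigns to $k$ against $k^*$, and put $t=\sigma^2/(2\sigma_w^2)\le1/2$. Integrating over the label noise in (2),
$$\mathbb EW_k^t=\Big(\mathbb Ee^{-(X^\top\delta_k)^2/(8\sigma_w^2)}\Big)^n\le e^{-n\rho^*}.$$
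The event $\pi_{k^*}<3/4$ is the event $3\sum_{k\ne k^*}(\alpha_k/\alpha_{k^*})W_k>1$. Subadditivity of $z\mapsto z^t$ and Markov's inequality give
$$P_0\le\sum_{k\ne k^*}(3/\alpha)^t\,\mathbb EW_k^t\le K\sqrt{3/\alpha}\,e^{-n\rho^*}.\qquad∎$$

## B Related work

**Weak to strong generalization.** Charikar et al. (2024) and Lang et al. (2024) explain gains from training directly on weak labels. Awano and Suzuki (2026) show that such training can elicit a pretrained feature in a two-layer network. Their learners update the strong model's weights, while ours only prompts it.

**Prompting a Bayesian predictor.** The view of ICL as inference over a latent concept is due to Xie et al. (2022). Genewein et al. (2025) and Baker et al. (2026) study prompts that steer such a posterior toward a desired behavior. Our seeds serve that purpose, while the balanced prompts use the posterior for measurement.

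**Mixtures of regressions with queries.** Krishnamurthy et al. (2019) let the learner choose covariates while the mixture weights stay fixed. Here the queried covariates are random, and the gain comes from how the weights depend on the prompt.

**Techniques.** The integration by parts in Step 2 is the standard overlap computation for random energy models. The two-point argument in Proposition 3.2(ii) is the classical Bhattacharyya exponent calculation.
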